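# Optimal asymptotic covariance for consensus algorithms with link-local controls and iterate averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study average consensus on a fixed, known network in which each link is controlled using only its own measurements, corrupted by additive noise. For stationary mixing noise with nonsingular long-run covariance, we construct a two-stage algorithm whose averaged iterates satisfy a functional central limit theorem. Its covariance is never larger than that of averaged stochastic approximation with any positive link gains, and can be smaller by an arbitrary factor. For i.i.d. noise vectors with a regular positive density, we prove a lower bound for all link-local protocols that converge with probability one. The algorithm attains this bound when the dependence between links is nondegenerate and the noise is either symmetric or has known marginals. The resulting optimum can be strictly larger than the Cramér-Rao bound. On a network that is not complete, the unaveraged state cannot attain it in mean square.

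**Keywords:** Stochastic approximation; Consensus; Iterate averaging; Asymptotic optimality; Communication complexity

## 1 Introduction

This paper determines how accurately a network can reach average consensus when each link acts on its own noisy measurements. In load balancing, for example, a link measures the difference between two loads and moves work from one end to the other. It does not see what other links measure, although their errors may be strongly dependent on its own.

Yin, Wang, Sun, Casbeer, Holsapple, and Kingston [1] applied the averaging method of Polyak and Ruppert (see [2]) to this problem. Let $H$ be the incidence matrix of the network, $G$ the diagonal matrix of positive link gains, and $\Sigma$ the long-run covariance of the noise. For additive noise, [1, Theorem 3] gives a Brownian limit for the averaged error, with covariance

$$\Sigma_G=L_G\Sigma L_G',\qquad L_G=(H'GH)^+H'G, \tag{1}$$

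where $^+$ denotes the pseudoinverse. For i.i.d. noise with a smooth density, [1, Theorem 4] asserts that the Cramér-Rao bound is attained.

Averaging theory has since been extended to Markovian noise [3–4] and to a wider range of stepsizes [5], and sharp Gaussian approximations are available [6]. These results retain the Polyak-Ruppert covariance of the given recursion, which here is (1). Optimal orders of convergence for noisy consensus were obtained in [7]. Efficient distributed estimators exist when agents may exchange messages [8]. Nonlinear updates for correlated heavy-tailed noise were analyzed in [9], but are not efficient in general. None of these works identifies the best covariance over all link-local controls.

**Beyond the Polyak-Ruppert covariance** Averaging removes the loss caused by the stepsize. It does not remove the loss caused by diagonal gains and linear use of the data. To describe that loss, suppose the noise is i.i.d. with density $f$, score $\psi=-\nabla f/f$, and Fisher information $J$. Let $J_a$ be the covariance of the projection of $\psi$ onto sums of functions of single links. Then

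$$(H'JH)^+\ \preceq\ \Sigma_*:=(H'J_aH)^+\ \preceq\ (H'\Sigma^{-1}H)^+\ \preceq\ \Sigma_G, \tag{2}$$

and none of these inequalities is an equality in general. We prove the following.

1. Under the mixing condition of [1], with $\Sigma$ nonsingular, a link-local algorithm achieves $(H'\Sigma^{-1}H)^+$ without knowing the noise law. Test functions with known means can reduce the covariance further (Theorem 2).
2. For i.i.d. noise with a regular positive density, no link-local protocol that converges with probability one (w.p.1) improves on $\Sigma_*$, whatever its memory or nonlinearity (Theorem 3).
3. If, in addition, the dependence between links is nondegenerate, the algorithm attains $\Sigma_*$ using only the marginal laws. For symmetric noise it needs no knowledge of $f$ (Theorem 4).
4. In the setting of item 2, if two nodes are not linked, the scaled mean-square error of the unaveraged state has upper limit at least $\operatorname{tr}\Sigma_*$ plus a fixed positive amount (Theorem 5).

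In particular, the assertion in [1, Theorem 4] fails for general densities, and no convergent link-local algorithm can repair it. Unlike [1], our algorithm requires the links to know $H$, and we do not treat nonadditive noise.

Several ideas are borrowed. Signaling through a plant goes back to Witsenhausen [10]; see [11] for recent work. Adaptation through a growing family of moment conditions follows Newey [12]. Projection onto marginal statistics appears in Amari's theory of estimation under zero-rate compression [13–14]. Our lower bound uses the van Trees argument [15] and an inequality of Hadar, Liu, Polyanskiy, and Shayevitz [16]. No communication budget is assumed here. The main new step is to show that convergence of the closed loop imposes one.

Section 2 gives the algorithm and proves convergence. Section 3 treats the limit law and optimality, Section 4 gives examples, and Section 5 lists open questions.

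## 2 Algorithms

### 2.1 Networked observation and control

There are $r\ge2$ nodes and $m$ links. For a link $e=(i,j)$, row $e$ of $H\in\mathbb R^{m\times r}$ has $1$ in position $i$, $-1$ in position $j$, and zeros elsewhere. The states $x_n$, link flows $v_n$, and observations $\delta_n$ satisfy

$$x_{n+1}=x_n-H'v_n,\qquad \delta_n=Hx_n-\xi_n,\qquad n\ge0. \tag{3}$$

We assume the following throughout.

**A0)** The underlying undirected graph is connected.

Thus $P=H^+H=I-\mathbf 1\mathbf 1'/r$ is the projection onto $\mathcal Z=\mathbf 1^\perp$. The target is $x_*=(\mathbf 1'x_0/r)\mathbf 1$. Put

$$z_n=x_n-x_*,\qquad \theta=z_0,\qquad V_n=\sum_{k<n}v_k,$$

so that $z_n=\theta-H'V_n\in\mathcal Z$. As in [1], the second stage consists of each node averaging its own state:

$$\bar x_n=\frac1n\sum_{k<n}x_k,\qquad \bar z_n=\bar x_n-x_*.$$

A protocol is *link-local* if $v_n^e$ is a measurable function of $\delta_0^e,\dots,\delta_n^e$ and of a shared random seed $\omega$, independent of the noise and the initial state. This function may depend on $n$, $e$, $H$, and the noise law, but not on $x_0$. A link-local protocol is *admissible* if $x_n\to x_*$ w.p.1 for every $x_0$. The rule $v_n=\mu_nG\delta_n$ of [1] is an example.

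Below, $K$ denotes a generic constant, $|\cdot|$ the Euclidean or Frobenius norm, and $\|\cdot\|_p$ the $L^p$ norm.

### 2.2 Algorithms

We use the condition on additive noise from [1].

**A1)** The sequence $\{\xi_n\}$ is stationary and centered, and $E|\xi_0|^q<\infty$ for some $q=2+\Delta>2$. With $p=q/(q-1)$, the coefficients

$$\phi_k=\sup_n\ \sup_{A\in\sigma(\xi_i:\,i\ge n+k)}\big\|\Pr(A\mid\xi_0,\dots,\xi_n)-\Pr(A)\big\|_p$$

satisfy $\sum_k\phi_k^{\Delta/(1+\Delta)}<\infty$.

For centered functions $u,w$ of the noise, the *long-run inner product* is $\lim_n n^{-1}E[\sum_{k<n}u(\xi_k)\sum_{k<n}w(\xi_k)]$. Long-run covariance matrices are defined accordingly.

The algorithm uses a family $\mathcal T$ of $d$ test functions $g_1,g_2,\dots$, where $0\le d\le\infty$. Each $g_i\in C^2(\mathbb R)$ is assigned to a link $e_i$ and satisfies $|g_i|,|g_i'|,|g_i''|\le1$.

**A2)** $Eg_i(\xi_0^{e_i})=0$ for all $i$, and one of the following holds.

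- (a) $d<\infty$, and the long-run covariance of $(\xi_n,g_1(\xi_n^{e_1}),\dots,g_d(\xi_n^{e_d}))$ is nonsingular.
- (b) The vectors $\xi_n$ are i.i.d.

For $d=0$, condition (a) says only that $\Sigma$ is nonsingular.

Write $\|u\|_*=\|u(\xi_0)\|_q$ in case (a) and $\|u\|_*=\|u(\xi_0)\|_2$ in case (b). For centered $u$ with $\|u\|_*<\infty$,

$$\Big\|\sum_{k=t}^{t+n-1}u(\xi_k)\Big\|_2\le K\sqrt n\|u\|_*,\qquad 
\Big\|E\Big[\sum_{k=t}^{t+n-1}u(\xi_k)\Bigm|\xi_i,\ i<t\Big]\Big\|_1\le K\|u\|_*. \tag{4}$$

Moreover, $n^{-1/2}\sum_{k<nt}u(\xi_k)$ converges weakly to a Brownian motion with the long-run covariance of $u$. These facts are classical in case (b). In case (a), truncation gives

$$\|E[u(\xi_{n+k})\mid\xi_0,\dots,\xi_n]\|_p\le4\phi_k^{\Delta/(1+\Delta)}\|u\|_*,$$

which implies (4), and the invariance principle is [17, Theorem 7.3.1].

Let the columns of $N$ be an orthonormal basis of $\ker H'$, and let $D_i=Eg_i'(\xi_0^{e_i})$. Let $\tau(y)$ be the list consisting of the components of $N'y$ and the functions

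$$\tau_i(y)=g_i(y^{e_i})-D_iy^{e_i}.$$

Define $\varphi(y)\in\mathcal Z$ as $H^+y$ minus its componentwise projection onto the closed span of this list, in the long-run inner product. Let $\Sigma_{\mathcal T}$ be the long-run covariance of $\varphi$.

Fix $\gamma\in(1/2,1)$, put $\kappa=(1-\gamma)/5$, and set

$$\ell_j=\lceil\exp\sqrt j\,\rceil,\quad b_j=\lceil\ell_j^\kappa\rceil,\quad s_j=\lceil\ell_j^{1-3\kappa}\rceil,\quad \alpha_j=\ell_j^{-\gamma/2},\quad c_j=2^{j^2},\quad d_j=\min(d,j).$$

The first stage runs in epochs $j\ge j_0$, where $j_0$ is chosen so that $jb_j\le\ell_j$ for all $j\ge j_0$. Epoch $j$ starts at a deterministic time $t_j$, with $t_{j_0}=0$, and has three steps.

*Step 1 (measurement).* All flows vanish on $I_j=\{t_j,\dots,t_j+\ell_j-1\}$. A bar without a time index denotes an average over $I_j$. Link $e$ forms the residuals $\hat\xi_k^e=\bar\delta^e-\delta_k^e$. It records $\bar\delta^e$, its first $jb_j$ residuals, and

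$$T_i=\frac1{\ell_j}\sum_{k\in I_j}g_i(\hat\xi_k^e),\qquad \hat D_i=\frac1{\ell_j}\sum_{k\in I_j}g_i'(\hat\xi_k^e)\qquad(i\le d_j,\ e_i=e).$$

*Step 2 (signaling).* Each record is clipped to $[-c_j,c_j]$, rounded to a multiple of $2^{-j}$, and encoded in $O(j^2)$ signs. The signs are relayed to all links on a fixed schedule, one transmission at a time, between links that share a node.

To send $\varsigma\in\{-1,1\}$, link $e$ applies the flows $\varsigma\alpha_j$, $-2\varsigma\alpha_j$, $\varsigma\alpha_j$ at times $t$, $t+s_j$, $t+2s_j$. All other flows vanish. The receiver $e'$ computes

$$\sum_{k=t+s_j+1}^{t+2s_j}\delta_k^{e'}-\sum_{k=t+1}^{t+s_j}\delta_k^{e'}=2\varsigma s_j\alpha_j(HH')_{e'e}+\text{noise}. \tag{5}$$

Since $(HH')_{e'e}$ is a known nonzero integer, the receiver decodes $\varsigma$ from the sign of (5). Each sign is sent $2j^2+1$ times and decided by majority. Decoded records are also clipped to $[-c_j,c_j]$.

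*Step 3 (correction).* From its copy of the rounded records, each link forms the $jb_j$ vectors

$$\hat F_k=\big(H^+\hat\xi_k;\ N'\hat\xi_k,\ (g_i(\hat\xi_k^{e_i})-\hat D_i\hat\xi_k^{e_i})_{i\le d_j}\big).$$

It splits them into $b_j$ consecutive batches of length $j$. Let $\hat U_\nu$ be $j^{-1/2}$ times the sum over batch $\nu$, and let $\hat C=b_j^{-1}\sum_\nu\hat U_\nu\hat U_\nu'$. Partition $\hat C$ into blocks indexed by $0$ and $1$, according to the semicolon. Set

$$\hat B=\hat C_{01}(\hat C_{11}+I/j)^{-1},$$

and replace $\hat B$ by $0$ if $|\hat B|>j$. Finally, put

$$T=(-N'\bar\delta,T_1,\dots,T_{d_j}),\qquad \hat\zeta=H^+\bar\delta+\hat BT. \tag{6}$$

In one time step, link $e$ applies component $e$ of $(H^+)'\hat\zeta$ as its flow. This ends the epoch.

**Idea of the analysis** The protocol is link-local. The residuals $\hat\xi_k=\xi_k-\bar\xi$ do not depend on the state, so a successful epoch replaces the old error by an error determined, up to rounding, by fresh noise. Each transmission restores the state, and its displacements sum to zero. Averaging therefore pools the epochs and cancels the signals.

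Call a sequence *negligible* if it is $O(j^{-A})$ for every $A$. Every negative power of $\ell_j$ is negligible. If some positive moment of $|X_j|$ is negligible, then $X_j$ is negligible w.p.1. If $|X_j|$ is also bounded by a polynomial in $j$, all its moments are negligible.

Step 2 uses $O(j^5b_j)$ transmissions of length $2s_j+1$. Hence

$$t_{j+1}-t_j\sim\ell_j\sim\ell_{j+1},\qquad t_j\sim2\sqrt j\,\ell_j,\qquad s_j\alpha_j=o(\sqrt{\ell_j}). \tag{7}$$

Write $\zeta_j=z_{t_j}$.

**Lemma 1** Under A1) and A2), there are deterministic centered functions $\varphi_j$ with $\|\varphi_j-\varphi\|_*\to0$ such that

$$\zeta_{j+1}=\frac1{\ell_j}\sum_{k\in I_j}\varphi_j(\xi_k)+\frac{\varepsilon_j}{\sqrt{\ell_j}}, \tag{8}$$

where $\varepsilon_j$ is negligible w.p.1. In case (b), $\|\varepsilon_j\|_2$ is negligible, uniformly for bounded $\theta$.

**Proof** *Deterministic weights.* Let $\tau^{(j)}=(N'y,\tau_1,\dots,\tau_{d_j})$ and $F=(H^+y;\tau^{(j)})$. Define $U_\nu$ like $\hat U_\nu$, with $F(\xi_k)$ in place of $\hat F_k$. Put

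$$C=EU_1U_1',\qquad B_j=C_{01}(C_{11}+I/j)^{-1},\qquad \varphi_j=H^+y-B_j\tau^{(j)}.$$

In case (a), $C$ converges to the long-run covariance of $F$, whose $11$ block is nonsingular. So $B_j$ converges and $\|\varphi_j-\varphi\|_*\to0$.

In case (b), $B_j$ minimizes $E|H^+\xi_0-B\tau^{(j)}(\xi_0)|^2+|B|^2/j$. Comparison with $B=0$ gives $|B_j|\le K\sqrt j$. Comparison with each fixed finite combination gives $\limsup\|\varphi_j\|_*\le\|\varphi\|_*$. By Pythagoras, $\|\varphi_j-\varphi\|_*\to0$.

*Transmission errors.* Whatever is decoded, the flows in Step 3 are bounded by $Kj^2c_j$. Thus

$$|\zeta_j|\le|\theta|+Kj^2c_{j-1}, \tag{9}$$

and $|H\zeta_j|\le c_j/2$ for large $j$, uniformly for bounded $\theta$.

Let $\Omega_j$ be the event that all majority decisions in epoch $j$ are correct and $|\xi_k|\le c_j/2$ on $I_j$. For large $j$, no clipping occurs on $\Omega_j$. By (4), the noise in (5) has magnitude at least $2s_j\alpha_j$ with probability at most $K/(s_j\alpha_j^2)\le K\ell_j^{-2\kappa}$. A union bound shows that $\Pr(\Omega_j^c)$ is negligible.

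In case (b), these noise events are independent across transmissions. A majority decision then fails with probability at most $2(4K\ell_j^{-2\kappa})^{j^2}$, so

$$\Pr(\Omega_j^c)\le K\ell_jc_j^{-q}. \tag{10}$$

*Estimated weights.* From now on, $\hat B$ is computed from the correct, rounded, unclipped records, and $T$ from the exact records. Put

$$\beta_i=\big|\overline{g_i'(\xi^{e_i})}-D_i\big|+\min(2,|\bar\xi|).$$

Then $\beta_i\le4$, and $E\beta_i\le K\ell_j^{-1/2}$ by (4). Before rounding, Taylor's formula gives

$$|\hat D_i-D_i|\le\beta_i,\qquad |T_i-\overline{\tau_i(\xi)}|\le\beta_i|\bar\xi|. \tag{11}$$

Each component of $\hat F_k-F(\xi_k)$ is therefore bounded by $K(|\bar\xi|+2^{-j})+(\max_i\beta_i+2^{-j})|\xi_k|$. Its $L^2$ norm is negligible by Hölder's inequality. Since the dimension is $O(j)$, it follows that $E|\hat C-b_j^{-1}\sum_\nu U_\nu U_\nu'|$ is negligible.

Each entry of $U_\nu U_\nu'$ has absolute moment of order $q/2$ at most $Kj^{q/2}$. Truncate it at $b_j^{1/4}$. The discarded part has $L^1$ norm at most $Kj^{q/2}b_j^{-\Delta/8}$. The average of the truncated parts has variance at most $Kb_j^{-1/2}$, because $\sum\phi_k<\infty$. Hence $E|\hat C-C|$ is negligible.

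Before the possible replacement of $\hat B$ by $0$,

$$\hat B-B_j=\big[\hat C_{01}-C_{01}-B_j(\hat C_{11}-C_{11})\big](\hat C_{11}+I/j)^{-1},$$

and the inverse has operator norm at most $j$. Once $|B_j|\le j/2$, the replacement cannot increase the error. So $E|\hat B-B_j|$ is negligible.

*The remainder.* We have $H'(H^+)'=P$, $\hat\zeta\in\mathcal Z$, and $\bar\delta=H\zeta_j-\bar\xi$. On $\Omega_j$, therefore,

$$\zeta_{j+1}=\zeta_j-\hat\zeta=H^+\bar\xi-\hat BT+O(j^22^{-j}).$$

Also $-N'\bar\delta=N'\bar\xi$. By (11), $|\varepsilon_j|\le\chi_jM_j$ on $\Omega_j$, where

$$\chi_j=|\hat B-B_j|+j\sum_{i\le d_j}\beta_i+Kj^22^{-j}\sqrt{\ell_j},\qquad M_j=1+\sqrt{\ell_j}\big(|\bar\xi|+|\overline{\tau^{(j)}(\xi)}|\big).$$

Here $\chi_j\le Kj^2$, $E\chi_j$ is negligible, and $EM_j^2\le Kj$. Thus $E\sqrt{\chi_jM_j}$ is negligible. Since w.p.1 $\Omega_j$ occurs for all large $j$, the first assertion follows.

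In case (b), the Marcinkiewicz-Zygmund inequality gives $\|M_j\|_q\le Kj$, so $\|\chi_jM_j\|_2$ is negligible by Hölder's inequality. On $\Omega_j^c$, (9) gives $|\varepsilon_j|\le Kj^2c_j\sqrt{\ell_j}+KjM_j$. Its contribution to $\|\varepsilon_j\|_2$ is negligible by (10), since $q>2$. ∎

**Theorem 1** Under A1) and A2), the protocol is admissible, and $|x_n-x_*|=O((n^{-1}\log n)^{\gamma/2})$ w.p.1.

**Proof** By (4), (8), and the Borel-Cantelli lemma, $|\zeta_j|=O(j\ell_j^{-1/2})$ w.p.1. For $n$ in epoch $j$, we have $|z_n|\le|\zeta_j|+\sqrt2\alpha_j$, and $\ell_j$ is of order $n/\log n$ by (7). ∎

## 3 Asymptotic efficiency

We first obtain the limit law of the second stage.

**Theorem 2** Under A1) and A2), the algorithm of Section 2.2 has the following properties.

(i) The process $\lfloor nt\rfloor n^{-1/2}(\bar x_{\lfloor nt\rfloor}-x_*)$, $t\in[0,1]$, converges weakly to a Brownian motion with covariance $\Sigma_{\mathcal T}t$.

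(ii) In case (b), $nE\bar z_n\bar z_n'\to\Sigma_{\mathcal T}$, uniformly for bounded $\theta$.

(iii) If $\Sigma$ is nonsingular, then $\Sigma_{\mathcal T}\preceq(H'\Sigma^{-1}H)^+\preceq\Sigma_G$ for every positive diagonal $G$. The first inequality is an equality when $d=0$.

**Proof** Put $Y_n=\sum_{k<n}z_k$, $S_n=\sum_{k<n}\varphi(\xi_k)$, and

$$\Xi_j=\frac{t_{j+2}-t_{j+1}}{\ell_j}\sum_{k\in I_j}\varphi_j(\xi_k)-(S_{t_{j+1}}-S_{t_j}).$$

By (4), (7), and Lemma 1, $\|\Xi_j\|_2^2=o(\ell_j)$ and $\|E[\Xi_j\mid\xi_k,k<t_j]\|_1\le K$. Subtract these conditional means and apply Doob's inequality to get

$$E\max_{h\le j}\Big|\sum_{i\le h}\Xi_i\Big|\le2\Big(\sum_{i\le j}\|\Xi_i\|_2^2\Big)^{1/2}+Kj=o(\sqrt{t_j}).$$

The displacements in each transmission sum to zero. Hence

$$Y_{t_{j+2}}-Y_{t_{j+1}}=(t_{j+2}-t_{j+1})\zeta_{j+1}=S_{t_{j+1}}-S_{t_j}+\Xi_j+O(\sqrt{\ell_j}|\varepsilon_j|).$$

Since $\sum|\varepsilon_j|<\infty$ w.p.1 and $\ell_j=o(t_j)$,

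$$t_j^{-1/2}\max_{i\le j}|Y_{t_{i+1}}-S_{t_i}|\to0\quad\text{in probability}.$$

Within epoch $j$, $Y$ differs from the linear interpolation of its endpoint values by $O(s_j\alpha_j)$. Epochs starting before time $n$ have length $o(n)$, and the rescaled process $S$ has a continuous limit. Therefore $n^{-1/2}\max_{k\le n}|Y_k-S_k|\to0$ in probability, which proves (i).

In case (b), the $\Xi_j$ are orthogonal and $\sum\|\varepsilon_j\|_2\le K$. Thus $\|Y_{t_j}-S_{t_{j-1}}\|_2=o(\sqrt{t_j})$. For $n$ in epoch $j$, both $Y_n-Y_{t_j}$ and $S_n-S_{t_{j-1}}$ have $L^2$ norm $O(\sqrt{\ell_j})$. These bounds are uniform for bounded $\theta$, and (ii) follows.

For (iii), any matrix $L$ with $LH=P$ satisfies $L=H^++LNN'$. The definition of $\varphi$ then gives $\Sigma_{\mathcal T}\preceq L\Sigma L'$. This applies to $L_G$ and to $L_*=(H'\Sigma^{-1}H)^+H'\Sigma^{-1}$, for which $L_*\Sigma L_*'=(H'\Sigma^{-1}H)^+$. Since $L_*\Sigma N=0$, we have $\varphi(y)=L_*y$ when $d=0$. All assertions in (iii) follow. ∎

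### 3.1 A lower bound for admissible protocols

For optimality we impose a regularity condition. It allows dependence between links.

**A3)** The $\xi_n$ are i.i.d. with a positive $C^1$ density $f$ on $\mathbb R^m$. The matrix $J=E\psi(\xi_0)\psi(\xi_0)'$ is finite, where $\psi=-\nabla f/f$, and

$$\int\sup_{|a|_\infty\le1}|\nabla f(y+a)|\,dy<\infty.$$

Call a function *additive* if it equals $\sum_eu_e(y^e)$ almost everywhere for some measurable $u_e$. Let $\mathcal A$ be the space of additive functions in $L^2(f)$, which is closed by Lemma 3 below. Let $\psi_a$ be the componentwise projection of $\psi$ onto $\mathcal A$, and put

$$J_a=E\psi_a\psi_a',\qquad \Sigma_*=(H'J_aH)^+,\qquad \varphi_*=\Sigma_*H'\psi_a.$$

Under A1) and A3), integration by parts gives $E\psi_a=0$ and $E\xi_0\psi_a'=E\xi_0\psi'=I$. Hence $\Sigma^{-1}\preceq J_a\preceq J$, which completes the proof of (2). Also,

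$$E\varphi_*\varphi_*'=\Sigma_*,\qquad E[\varphi_*\psi']H=P. \tag{12}$$

**Lemma 2** (a consequence of [16]) Two parties hold independent uniform vectors $X,Y\in\{-1,1\}^M$. They run a deterministic interactive protocol with prefix-free binary transcript $\Pi$ of length $|\Pi|$. Then

$$E\big(E[X'Y\mid\Pi]\big)^2\le2\ln2\cdot E|\Pi|.$$

**Proof** Let $\Pr^\varrho$ be the law under which the pairs $(X_k,Y_k)$ are i.i.d. fair signs with correlation $\varrho$. Inequality (10) of [16] states that

$$D({\Pr}^\varrho_{X\Pi}\,\|\,{\Pr}^0_{X\Pi})\le\varrho^2I_\varrho(\Pi;X,Y),$$

where $D$ is relative entropy and $I_\varrho$ is mutual information under $\Pr^\varrho$. In natural units, the left side is at least

$$D({\Pr}^\varrho_\Pi\,\|\,{\Pr}^0_\Pi)=\tfrac12\varrho^2E(E[X'Y\mid\Pi])^2+o(\varrho^2).$$

As $\varrho\to0$, the mutual information tends to the entropy of $\Pi$ under $\Pr^0$, which is at most $\ln2\cdot E|\Pi|$. ∎

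Let $\pi$ be the uniform density on a cube $[-k,k]^m$, $k\ge1$. Let $w(y)=\prod_ew_e(y^e)$ be a product of Walsh functions on $[-k,k]$ with at least two nonconstant factors. We call $w\pi/f$ an *interaction*. Recall that the Walsh functions form an orthonormal basis, take values $\pm1$, and include the constant $1$.

**Lemma 3** Under A3), $\mathcal A$ is the orthogonal complement in $L^2(f)$ of the set of interactions.

**Proof** A function $u\in L^2(f)$ is square integrable on each cube, and its inner product with $w\pi/f$ is its Walsh coefficient $\int uw\pi$. These coefficients all vanish exactly when $u$ is additive on every cube. In that case,

$$u(y)=\sum_e\int_{[0,1]^{m-1}}u(y^e,t^{-e})\,dt^{-e}-(m-1)\int_{[0,1]^m}u$$

almost everywhere, so $u$ is additive. Here $t^{-e}$ denotes the coordinates other than $e$. ∎

Let $\Lambda_c$ be the triangular wave of period $4c$, with slopes $\pm1$, that equals the identity on $[-c,c]$. It satisfies

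$$|\Lambda_c(t)|\le\min(|t|,c),\qquad \Lambda_c'(t)\ge1-2\cdot\mathbf 1_{\{|t|\ge c\}}, \tag{13}$$

where $\Lambda_c'$ is the right derivative. Fix $u\in\mathcal Z\setminus\{0\}$, and let $Z_n$ be either $\sqrt n\,u'\bar z_n$ or $\sqrt n\,u'z_n$. In both cases,

$$Z_n=\sqrt n\,u'\theta+\sum_eZ_n^e, \tag{14}$$

where $Z_n^e$ is a function of $\omega,\delta_0^e,\dots,\delta_{n-1}^e$.

**Lemma 4** Assume A3). Fix an admissible protocol, $\theta\in\mathcal Z$, $c>0$, and $\rho\in\mathcal A^\perp$. Put $R_n=n^{-1/2}\sum_{k<n}\rho(\xi_k)$. Then $E[\Lambda_c(Z_n)R_n]\to0$.

**Proof** The expectation is linear in $\rho$ and bounded by $c\|\rho(\xi_0)\|_2$. By Lemma 3, we may assume $\rho=\sigma/f$ with $\sigma=w\pi$. We shall simulate the closed loop using few bits.

*Localization.* Fix $\eta\in(0,1)$. By admissibility, there is $n_0$ such that, with probability at least $1-\eta$, $|Hz_k|_\infty\le\eta$ for all $k\ge n_0$. For $k\ge n_0$, replace the observations by

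$$\delta_k=a_k-\xi_k,\qquad a_k=\Lambda_\eta(H\theta-HH'V_k),$$

where $\Lambda_\eta$ acts componentwise. Keep the same control rules. The two systems agree with probability at least $1-\eta$, so the expectation changes by at most $K\sqrt\eta$. We work with the modified system from now on. All constants $K$ are independent of $\eta$ and $n$.

Put $y_k=-\delta_k$. For $k\ge n_0$, its conditional density given the past is $f(y+a_k)$. Define

$$\tilde R_n=\frac1{\sqrt n}\sum_{k=n_0}^{n-1}\frac{\sigma(y_k)}{f(y_k+a_k)}=\frac1{\sqrt n}\sum_{k=n_0}^{n-1}\frac{\sigma(\xi_k-a_k)}{f(\xi_k)}.$$

Since $\int\sigma=0$, the summands are martingale differences. Thus

$$\limsup_nE(R_n-\tilde R_n)^2\le\epsilon(\eta):=\sup_{|a|_\infty\le\eta}\int\frac{(\sigma(y-a)-\sigma(y))^2}{f(y)}\,dy. \tag{15}$$

Translations are continuous in $L^2$, and $f$ is bounded below on compact sets. So $\epsilon(\eta)\to0$ as $\eta\to0$.

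*Exact simulation.* The matrix $HH'$ has integer entries. Hence $a_k$ depends on $V_k$ only through the fractional parts of the numbers $V_k^e/(4\eta)$. Put $A_0=[-\eta,\eta]^m$. For $i\ge1$, let $A_i$ be the set of values of $a_k$ compatible with the first $i$ binary digits of these fractional parts. The sets $A_i$ decrease, contain $a_k$, and have diameter at most $K\eta2^{-i}$.

Let $f_i(y)=\inf_{a\in A_i}f(y+a)$. By A3),

$$f_i(y)\uparrow f(y+a_k),\qquad 1-\int f_i\le K\eta2^{-i}. \tag{16}$$

Since $f$ is positive and continuous, there is $p_0>0$, independent of $\eta$, such that $f_{-1}:=p_0\pi\le f_0$.

Make $\omega,y_0,\dots,y_{n_0-1}$ public. At each time $k\ge n_0$, draw a fresh public uniform variable $U_k$ on $(0,1)$.

- If $U_k\le p_0$, call the time *private*. Draw $y_k$ from $\pi$ and give each link only its own coordinate.
- Otherwise, the links announce their digits, one round at a time, until they reach the first $i\ge0$ with $U_k\le\int f_i$. They then use public randomness to draw $y_k$ from the density proportional to $f_i-f_{i-1}$.

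By (16), this gives exactly the conditional density $f(y+a_k)$. The expected number of bits announced at time $k$ is at most $m\sum_{i\ge0}K\eta2^{-i}$.

At the end, link $e$ announces $\lceil\log_2n\rceil$ digits of the fractional part of $Z_n^e/(4c)$. By (14), the transcript $\Pi$ determines $\Lambda_c(Z_n)$ to within $4mc/n$. Its expected length is at most $K(\eta n+\log n)$.

Let $\hat R_n=n^{-1/2}\sum_{k\text{ private}}w(y_k)$, so that $E\hat R_n^2\le1$. Each $a_k$ depends only on $\omega$ and earlier observations. Consequently, given $\omega$ and all the observations, time $k$ is private with probability $p_0\pi(y_k)/f(y_k+a_k)$. Therefore

$$E[\Lambda_c(Z_n)\hat R_n]=p_0E[\Lambda_c(Z_n)\tilde R_n]. \tag{17}$$

*Reduction to two parties.* Choose $e$ with $w_e$ nonconstant. One party simulates link $e$, and the other simulates the remaining links. At private times,

$$X_k=w_e(y_k^e),\qquad Y_k=\prod_{e'\ne e}w_{e'}(y_k^{e'})$$

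are independent fair signs, and $w(y_k)=X_kY_k$.

Generate the private samples as follows. For each party and each value of its sign, publicly draw a sample from the corresponding conditional law under $\pi$. The party then uses its private sign to select one of its two samples.

Conditionally on the $\sigma$-field $\mathcal P$ of all public randomness, the simulation is a deterministic protocol with inputs $X,Y$. Lemma 2 gives

$$E\big(E[\hat R_n\mid\mathcal P,\Pi]\big)^2\le K(\eta+n^{-1}\log n).$$

Hence $\limsup_n|E[\Lambda_c(Z_n)\hat R_n]|\le K\sqrt\eta$. By (15) and (17), the original system satisfies

$$\limsup_n|E[\Lambda_c(Z_n)R_n]|\le K\big(\sqrt\eta+\sqrt{\epsilon(\eta)}\big).$$

Let $\eta\to0$. ∎

A protocol can be tuned to one initial state, so we average over initial states. Write $E_\lambda$ for expectation when $\theta$ has density $\lambda$ on $\mathcal Z$, independently of the noise and the seed.

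**Theorem 3** Assume A1) and A3). For every admissible protocol, every probability density $\lambda$ on $\mathcal Z$, and every $u\in\mathcal Z$,

$$\lim_{c\to\infty}\liminf_{n\to\infty}E_\lambda\min\{n(u'\bar z_n)^2,c^2\}\ge u'\Sigma_*u. \tag{18}$$

The same bound holds with $z_n$ in place of $\bar z_n$.

**Proof** Take $u\ne0$, and put $h=\Sigma_*u$ and $v_*=u'\Sigma_*u$. First let $\lambda$ be smooth and compactly supported. Given $\omega$, the joint density of $\theta,\delta_0,\dots,\delta_{n-1}$ is

$$\lambda(\theta)\prod_{k<n}f(H\theta-HH'V_k-\delta_k).$$

With the observations fixed, $V_k$ does not depend on $\theta$, and the derivative of $Z_n$ in direction $h$ is $\sqrt n\,v_*$. Integration by parts in $\theta$ gives

$$E_\lambda\Big[\Lambda_c(Z_n)\frac1{\sqrt n}\sum_{k<n}h'H'\psi(\xi_k)\Big]=v_*E_\lambda\Lambda_c'(Z_n)+O(n^{-1/2}).$$

Apply Lemma 4 to $\rho=h'H'(\psi-\psi_a)$, and use dominated convergence in $\theta$. With $W_n=n^{-1/2}\sum_{k<n}u'\varphi_*(\xi_k)$, we obtain

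$$E_\lambda[\Lambda_c(Z_n)W_n]=v_*E_\lambda\Lambda_c'(Z_n)+o(1). \tag{19}$$

Conditionally on $\theta$, both expectations are bounded uniformly in $n$ and $\theta$. Approximation in $L^1$ therefore extends (19) to every density $\lambda$.

Let $Q(c)=\liminf_nE_\lambda\min(Z_n^2,c^2)$. Since $EW_n^2=v_*$, relations (13) and (19) and the Cauchy-Schwarz inequality give

$$\sqrt{v_*Q(c)}\ge v_*\big(1-2Q(c)/c^2\big).$$

The function $Q$ is nondecreasing. If its limit is finite, letting $c\to\infty$ proves (18). Otherwise (18) is immediate. ∎

Because the loss is truncated, (18) bounds the second moments of limit distributions as well as mean-square errors.

### 3.2 Optimal convergence rates

To match the lower bound, we exclude degenerate dependence between links.

**A4)** There is $K$ such that, for every link $e$ and every bounded measurable $g$,

$$\operatorname{Var}g(\xi_0^e)\le K\,E\operatorname{Var}\big(g(\xi_0^e)\mid\xi_0^{-e}\big).$$

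Equivalently, the maximal correlation between $\xi_0^e$ and the other coordinates is less than one.

Let $\mathcal T_{\rm odd}$ consist of the functions $\sin(at)/(1+a^2)$, for every positive rational $a$, on every link. Let $\mathcal T_{\rm all}$ also contain $(\cos(at)-E\cos(a\xi_0^e))/(2+2a^2)$ on each link $e$.

**Theorem 4** Assume A1), A3), and A4).

(i) With $\mathcal T=\mathcal T_{\rm all}$, the algorithm has $\Sigma_{\mathcal T}=\Sigma_*$ and attains equality in (18). Thus $\Sigma_*$ is the optimal asymptotic covariance over admissible protocols.

(ii) If $f(-y)=f(y)$, the same holds with $\mathcal T=\mathcal T_{\rm odd}$. This protocol does not depend on $f$.

(iii) The optimum equals the Cramér-Rao bound $(H'JH)^+$ if and only if every component of $H'\psi$ is additive.

**Proof** We first show that each summand of a function $\sum_eu_e\in\mathcal A$ is square integrable. Obtain $\tilde\xi$ from $\xi=\xi_0$ by resampling coordinate $e$ conditionally on the others. If $g$ is $u_e$ clipped to a bounded interval, then

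$$2E\operatorname{Var}(g(\xi^e)\mid\xi^{-e})\le E\big(u_e(\xi^e)-u_e(\tilde\xi^e)\big)^2\le4E\Big(\sum_{e'}u_{e'}(\xi^{e'})\Big)^2.$$

By A4), the clipped functions have uniformly bounded variances. So $u_e(\xi^e)\in L^2$.

By uniqueness of Fourier transforms, constants, sines, and cosines of rational frequency span a dense subspace of $L^2$ for any law on $\mathbb R$. Hence, in (i), the components of $\varphi_*$ lie in the closed span $\mathcal M$ of the coordinates and the test functions. In (ii), $\psi$ and $\psi_a$ are odd. We may then take the summands of $\psi_a$ to be odd, so sines suffice. In both cases A2)(b) holds.

Integration by parts gives $E[\tau\psi']H=0$ for every member of the list $\tau$. These members are additive, so they are orthogonal to $\varphi_*$. The space $\mathcal M$ is the orthogonal sum of their closed span and the span of the components of $\varphi$. Thus $\varphi_*=A\varphi$ for some matrix $A$.

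Now $E[\varphi\psi']H=H^+H=P$, and (12) gives $AP=P$. Since $\varphi=P\varphi$, we conclude that $\varphi=\varphi_*$. Theorems 2 and 3 prove (i) and (ii).

Finally, $H'JH-H'J_aH$ is the covariance of $H'(\psi-\psi_a)$, which proves (iii). ∎

### 3.3 Necessity of iterate averaging

In [1, Section 3.1], averaging is offered as a practical substitute for a matrix stepsize. The next theorem shows that, on an incomplete network, no admissible control of the state itself can replace it.

**Theorem 5** Assume A1) and A3), and suppose two distinct nodes $i,j$ are not joined by a link. There is $\epsilon_0>0$, depending only on $H$ and $f$, such that every admissible protocol and every probability density $\lambda$ on $\mathcal Z$ satisfy

$$\limsup_{n\to\infty}nE_\lambda|x_n-x_*|^2\ge\operatorname{tr}\Sigma_*+\epsilon_0.$$

**Proof** Put $\bar\varphi_n=n^{-1}\sum_{k<n}\varphi_*(\xi_k)$. Suppose the upper limit is finite, and take $Z_n=\sqrt n\,u'z_n$ in (19). The variables $W_n^2$ are uniformly integrable, and

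$$|E_\lambda[(Z_n-\Lambda_c(Z_n))W_n]|\le2\|Z_n\|_2\,\|W_n\mathbf 1_{\{|Z_n|>c\}}\|_2.$$

Letting $n\to\infty$ and then $c\to\infty$ shows that $E_\lambda Z_nW_n\to u'\Sigma_*u$. Summing over an orthonormal basis of $\mathcal Z$ gives

$$nE_\lambda|z_n-\bar\varphi_n|^2=nE_\lambda|z_n|^2-\operatorname{tr}\Sigma_*+o(1).$$

Suppose the theorem fails. For each integer $\nu\ge1$, we can then choose a protocol, a density, and integers $M\ge\nu$ and $n=\nu M$ such that

$$kE_\lambda|z_k-\bar\varphi_k|^2\le\nu^{-2}\qquad\text{for all }k\ge n.$$

All sums below run over $n\le k<n+M$, and all limits are taken as $\nu\to\infty$. Define

$$a_k=H(z_k-z_n),\qquad y_k=Hz_n-\delta_k=\xi_k-a_k,\qquad X=\frac{n+M}{\sqrt M}(z_{n+M}^i-z_n^i).$$

We have $E|\bar\varphi_k-\bar\varphi_n|^2\le KM/n^2$ in this range, and

$$(n+M)(\bar\varphi_{n+M}-\bar\varphi_n)=\sum\varphi_*(\xi_k)-M\bar\varphi_n.$$

It follows that

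$$E_\lambda\sum|a_k|^2\le\frac K{\nu^2},\qquad E_\lambda\Big|X-M^{-1/2}\sum\varphi_*^i(\xi_k)\Big|^2\le\frac K\nu. \tag{20}$$

Let $\mathcal H=(\theta,\omega,\xi_0,\dots,\xi_{n-1})$. Compare the law of $(\mathcal H,(y_k))$ with the law $\mathbb Q$ under which $\mathcal H$ has the same distribution and the $y_k$ are i.i.d. with density $f$, independently of $\mathcal H$.

Their total variation distance tends to zero. Indeed, $y_k$ has conditional density $f(y+a_k)$ with $a_k$ predictable. Set the shifts to zero from the first time their cumulative squared norm would exceed $1/\nu$. By (20), this changes the process with probability at most $K/\nu$. Finite Fisher information gives

$$\int\sqrt{f(y+a)f(y)}\,dy\ge1-a'Ja/8.$$

By backward induction over $k$, the stopped law has Hellinger affinity at least $1-K/\nu$ with $\mathbb Q$. This proves the claim.

For a Lipschitz function $g$ with constant $K_g$,

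$$M^{-1/2}\Big|\sum(g(y_k)-g(\xi_k))\Big|\le K_g\Big(\sum|a_k|^2\Big)^{1/2}\to0$$

in probability. Approximate $\varphi_*^i$ in $L^2(f)$ by centered Lipschitz functions. Together with (20) and the total variation estimate, this yields

$$X-M^{-1/2}\sum\varphi_*^i(y_k)\to0\quad\text{in }\mathbb Q\text{-probability}. \tag{21}$$

Thus $X$ has a centered normal limit under $\mathbb Q$.

Let $b$ be column $j$ of $H$, and obtain $\mathbb Q'$ from $\mathbb Q$ by adding $b/\sqrt M$ to every $y_k$. Under A3), the location family is locally asymptotically normal [18, Lemma 7.6 and Theorem 7.2]:

$$\log\frac{d\mathbb Q'}{d\mathbb Q}=M^{-1/2}\sum b'\psi(y_k)-\tfrac12b'Jb+o_{\mathbb Q}(1).$$

By (21) and Le Cam's third lemma [18, Example 6.7], $X$ has a normal limit under $\mathbb Q'$ with mean $E[\varphi_*^i\psi']b$. By (12), this mean is $P_{ij}=-1/r$.

However, $X$ is determined by the flows on links incident to node $i$. It is therefore a function of $\mathcal H$ and of the coordinates $y_k^e$ on those links. These coordinates of $b$ vanish, because $i$ and $j$ are not linked. So $X$ has the same law under $\mathbb Q$ and $\mathbb Q'$, a contradiction. ∎

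**Remark 1** The hypothesis on the graph cannot be dropped. With one link for each pair of nodes and standard Gaussian noise, the rule $v_n=\delta_n/(r(n+1))$ gives $z_n=n^{-1}\sum_{k<n}H^+\xi_k$, whose covariance is $\Sigma_*/n$.

## 4 Examples

The first example shows that the improvement over (1) has no uniform bound. The second separates the optimum from both (1) and the Cramér-Rao bound.

**Example 1** Take a cyclically oriented triangle, so that $\ker H'$ is spanned by $\mathbf 1$. Let the noise be i.i.d. Gaussian with $\Sigma=bb'+\epsilon I$, where $b=(1,1,-1)'$.

For any positive diagonal $G$, the vector $b-HL_Gb$ is a multiple of $G^{-1}\mathbf 1$, and its entries sum to $1$. Its entries are therefore positive. Hence $(HL_Gb)_3<-1$ and $(H\Sigma_GH')_{33}>1$.

On the other hand, $L=H^+(I-b\mathbf 1')$ satisfies $LH=P$ and $Lb=0$. With $d=0$, our algorithm has $\Sigma_{\mathcal T}\preceq\epsilon LL'$. This tends to zero with $\epsilon$, while (1) stays bounded away from zero for every choice of positive gains.

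**Example 2** Take any connected network with $m\ge2$. Let the noise be i.i.d. with the multivariate Student density

$$f(y)\propto(1+|y|^2/3)^{-(m+3)/2}.$$

Conditions A1) and A3) hold. To check A4), note that $f$ is bounded above and below by constant multiples of $\sum_{k\ge0}8^{-k}\pi_k$, where $\pi_k$ is uniform on $[-2^k,2^k]^m$. Let $a_k$ and $\sigma_k^2$ be the mean and variance of $g(y^e)$ under $\pi_k$. Then $(a_k-a_{k-1})^2\le2\sigma_k^2$, so $(a_k-a_0)^2\le2^{k+2}\sum_{i\le k}2^{-i}\sigma_i^2$. Therefore

$$\operatorname{Var}g(\xi^e)\le K\sum_k8^{-k}\sigma_k^2\le K\inf_hE\big(g(\xi^e)-h(\xi^{-e})\big)^2,$$

which is A4).

The density is even in each coordinate. Integration by parts then shows that $\psi_a^e$ is the score of the marginal density of $\xi^e$. The standard Student formulas give

$$\Sigma=3I,\qquad J_a=\tfrac23I,\qquad J=\tfrac{m+3}{m+5}I.$$

| Quantity | Asymptotic covariance |
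|---|---|
| Algorithm of [1] with the best gains | $3\,(H'H)^+$ |
| Optimum over admissible protocols, attained with $\mathcal T_{\rm odd}$ | $\frac32\,(H'H)^+$ |
| Cramér-Rao bound | $\frac{m+5}{m+3}\,(H'H)^+$ |

Our algorithm halves the best covariance in (1) without knowing $f$. By Theorem 3, no admissible protocol reaches the last row.

## 5 Conclusions

For regular i.i.d. additive noise with nondegenerate dependence between links, the optimal covariance of convergent link-local consensus is $(H'J_aH)^+$. A two-stage algorithm attains it. On incomplete networks, the unaveraged state cannot attain it in mean square. The improvement over averaged stochastic approximation also holds for mixing noise.

The construction is asymptotic, and its schedules have not been tuned for short horizons. We have not obtained a matching lower bound for temporally dependent noise, or the exact size of the gap in Theorem 5. Nonadditive noise, switching topologies, and controllers that pool the measurements of several links also remain to be treated.

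## References

[1] G. Yin, L. Y. Wang, Y. Sun, et al. Asymptotic optimality for consensus-type stochastic approximation algorithms using iterate averaging. *Journal of Control Theory and Applications*, 2013, 11(1): 1–9.

[2] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992, 30(4): 838–855.

[3] G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. arXiv:1309.3116.

[4] X. Li, J. Liang, Z. Zhang. Online statistical inference for nonlinear stochastic approximation with Markovian data. arXiv:2302.07690.

[5] C. K. Lauand, S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.

[6] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov. Sharp Gaussian approximation for Polyak-Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

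[7] G. Chen, L. Y. Wang, C. Chen, G. Yin. Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises. arXiv:1510.07021.

[8] S. Kar, J. M. F. Moura, H. V. Poor. Distributed linear parameter estimation: asymptotically efficient adaptive strategies. arXiv:1109.4960.

[9] M. Vukovic, D. Jakovetic, D. Bajovic, S. Kar. Nonlinear consensus+innovations under correlated heavy-tailed noises: mean square convergence rate and asymptotics. arXiv:2212.11959.

[10] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 1968, 6(1): 131–147.

[11] G. Chen, D. Gündüz. The control plant as a communication channel: implicit communication for decentralized LQG control. arXiv:2605.01903.

[12] W. K. Newey. Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics*, 1988, 38(3): 301–339.

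[13] S. Amari. Fisher information under restriction of Shannon information in multi-terminal situations. *Annals of the Institute of Statistical Mathematics*, 1989, 41(4): 623–648.

[14] T. S. Han, S. Amari. Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory*, 1998, 44(6): 2300–2324.

[15] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1995, 1(1/2): 59–79.

[16] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.

[17] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence*. New York: Wiley, 1986.

[18] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge: Cambridge University Press, 1998.
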